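\documentclass[a4paper,abstracton]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rn}{\mathbb{R}^n}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Synthetic Scenarios and Tur\'an Numbers in Scenario Reduction for Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A robust optimization problem can be simplified by replacing its uncertainty set with a smaller one that gives every feasible solution the same worst-case cost. The new scenarios are usually taken from the original set or its convex hull. We ask how many are needed in the worst case if arbitrary cost vectors are allowed. For selecting $p$ out of $n$ items with $p$ fixed, we show that the answer is asymptotically the Tur\'an number $T(n,p,p-1)$. It is exactly $\lfloor (n-1)^2/4\rfloor$ for $p=3$ and large $n$, and finding the leading constant for $p=4$ is equivalent to Tur\'an's tetrahedron problem. For selection with arbitrary $p$ and for shortest paths in layered networks, we determine the answer up to an absolute constant: leaving the convex hull saves a factor of order $n$. For every matroid, the answer agrees up to a polylogarithmic factor with the number of simplex faces needed to cover the vertices of the base polytope. Finally, an approximation guarantee of $\beta$ for selection with fixed $p$ takes $\Theta(n^{\lceil p/\beta\rceil-1})$ scenarios.
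\end{abstract}

\noindent\textsf{\textbf{Keywords:}} Robust optimization; scenario reduction; Tur\'an systems; tropical rank

\section{Introduction}
\label{sec:introduction}

We consider combinatorial decision problems whose costs are unknown at the time of the decision. Robust optimization collects the possible cost vectors in an uncertainty set and judges a solution by its highest cost over this set. If the set is a list of scenarios, then each scenario adds a constraint to the model, and both complexity and approximability deteriorate as the list grows, see the surveys \cite{ABV09,KZ16}. It is therefore useful to know how short the list can be made.

Two classical methods replace the list by its average or by its element-wise maximum, see \cite{ABV09}. A single representative scenario can also be optimized \cite{GH19}, and scenarios can be merged in groups \cite{CG18}. In \cite{GK23}, a prescribed number of scenarios is optimized for a guarantee that holds for every set of feasible solutions. It is shown there that this guarantee does not suffer if the new scenarios are restricted to the convex hull of the old ones. The recent work \cite{FGZ26} replaces the list by a budgeted uncertainty set.

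Our starting point is the problem-driven framework of Fairbrother, Goerigk and Khosravi \cite{FGK24}. They call a set $\cU'\subseteq\rn$ sufficient if it preserves the worst-case cost of every feasible solution. Their criteria and models then search among the given scenarios, or in their convex hull when an error is tolerated. Once the feasible solutions are taken into account, this is a real restriction. For example, if only one item is to be selected, then the element-wise maximum is sufficient on its own, although it may lie far outside the convex hull. We refer to unrestricted cost vectors as \emph{synthetic} scenarios and ask how many of them a given problem needs in the worst case.

This question does not seem to have been studied in robust optimization, but it has relatives in tropical geometry. Develin \cite{Dev06} showed that writing a function on a finite point set as a maximum of few affine functions amounts to covering the points by few cells of a regular subdivision. For a product of two simplices, the least number is the Barvinok rank of a matrix \cite{DSS05}. The closest earlier result is due to Cartwright and Chan \cite[Theorem~10]{CC12}, who determined the largest star tree rank of a dissimilarity matrix. In our terms, they showed that selecting two out of $n\ge3$ items requires exactly $n-2$ synthetic scenarios in the worst case. We are not aware of a corresponding result for three or more items.

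In this paper, we answer the question for both example problems of \cite{FGK24}. For selecting $p$ out of $n$ items with $p$ fixed, the answer is asymptotically the Tur\'an number $T(n,p,p-1)$, and for $p=3$ and large $n$ it is exactly this number. For selection with arbitrary $p$ and for layered shortest path problems, we find the answer up to an absolute constant factor. All these upper bounds come from covering the feasible solutions by faces that are simplices. We show that this construction is optimal up to a factor $O(\log^3n)$ for every matroid. We also determine how the number of scenarios for selection depends on the approximation guarantee.

Section~\ref{sec:reduction} treats exact reduction, and Section~\ref{sec:approximation} treats approximation. Section~\ref{sec:conclusions} lists the questions that remain open.

\section{Scenario Reduction}
\label{sec:reduction}

\subsection{Setting}

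Let $[n]=\{1,\ldots,n\}$ and $\X_{n,p}=\{\pmb{x}\in\{0,1\}^n:\sum_{i\in[n]}x_i=p\}$, where $p\ge1$. Throughout, the feasible solutions form a nonempty set $\X\subseteq\X_{n,p}$. This includes selection, assignment, spanning tree and layered shortest path problems. For a finite nonempty uncertainty set $\cU\subseteq\rn_+$, the robust problem is
\begin{equation}
\min_{\pmb{x}\in\X}f_{\cU}(\pmb{x}),\quad\text{where } f_{\cU}(\pmb{x})=\max_{\pmb{c}\in\cU}\pmb{c}^\top\pmb{x}. \tag{RO}
\end{equation}
We identify a set $S\subseteq[n]$ with its incidence vector and write $\pmb{c}(S)=\sum_{i\in S}c_i$.

\begin{definition}
Following \cite{FGK24}, a finite set $\cU'\subseteq\rn$ is \emph{sufficient} for $\cU$ if $f_{\cU'}(\pmb{x})=f_{\cU}(\pmb{x})$ for all $\pmb{x}\in\X$. We denote by $\sigma(\X)$ the smallest $K$ such that every uncertainty set has a sufficient set with at most $K$ scenarios.
\end{definition}

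Thus $\cU'$ is sufficient if none of its scenarios overestimates $f_\cU$ on $\X$, and for each $\pmb{x}\in\X$ some $\pmb{c}\in\cU'$ is \emph{tight}, meaning that $\pmb{c}^\top\pmb{x}=f_\cU(\pmb{x})$.

If we require $\cU'\subseteq\cU$ or $\cU'\subseteq\conv(\cU)$, then the corresponding number is $|\X|$. Indeed, one worst-case scenario per solution is always enough. For $\cU=\X$, the only point of $\conv(\cU)$ that is tight at $\pmb{x}$ is $\pmb{x}$ itself. The ratio $|\X|/\sigma(\X)$ therefore measures what synthetic scenarios save in the worst case.

\subsection{General Bounds}

We compare $\sigma(\X)$ with a number that does not involve any costs.

\begin{definition}
A \emph{face} of $\X$ is the set of maximizers of a linear function over $\X$. It is a \emph{simplex face} if its members are affinely independent. We denote by $\theta(\X)$ the smallest number of simplex faces whose union is $\X$.
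\end{definition}

Faces of $\X$ are the vertex sets of the nonempty faces of $\conv(\X)$. As all solutions have the same positive cardinality, affine and linear independence coincide on $\X$. We begin with three elementary observations. The last one extends an argument used for $p=2$ in \cite[Proposition~11]{CC12}.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{itemize}
\item[(a)] Every function $g:\X\to[p-1,p]$ equals $f_\cU$ for some uncertainty set $\cU$.
\item[(b)] For every face $\cF$ and every $\pmb{c}\in\rn$, there is a scenario that has the same costs as $\pmb{c}$ on $\cF$ and nonpositive costs on $\X\setminus\cF$.
\item[(c)] Every set $\cG\subseteq\X$ is a union of at most $\sigma(\X)$ faces of $\X$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), take $\cU=\{g(\pmb{x})\pmb{x}/p:\pmb{x}\in\X\}$. The scenario of $\pmb{x}$ gives cost $g(\pmb{x})$ to $\pmb{x}$ and at most $p-1$ to every other solution.

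For (b), let $\cF$ be the set of maximizers of $\pmb{a}^\top\pmb{x}$, and let $z$ be the maximum. The vector $\pmb{a}-(z/p)\pmb{1}$ has cost zero on $\cF$ and negative cost on $\X\setminus\cF$. Add a sufficiently large multiple of it to $\pmb{c}$.

For (c), apply (a) to the function that is $p$ on $\cG$ and $p-1$ elsewhere, and let $\cU'$ be a smallest sufficient set. Each $\pmb{c}\in\cU'$ satisfies $\pmb{c}^\top\pmb{x}\le p$ on $\X$, so $\{\pmb{x}\in\X:\pmb{c}^\top\pmb{x}=p\}$ is empty or a face. The union of these sets is $\cG$.
\end{proof}

In the next result, the bound $|\X|/n$ is the usual dimension count, and the upper bound generalizes the construction of \cite{CC12}.

\begin{theorem}\label{th:general}
It holds that $\max\{|\X|/n,\sqrt{\theta(\X)}\}\le\sigma(\X)\le\theta(\X)$.
\end{theorem}
\begin{proof}
Let $\cU$ be given. The members of a simplex face $\cF$ are linearly independent, so some vector is tight on all of $\cF$. By Lemma~\ref{lem:basic}(b) and $f_\cU\ge0$, we can choose it so that it overestimates no solution. One such scenario for each face of a cover gives $\sigma(\X)\le\theta(\X)$.

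For each linearly dependent $Y\subseteq\X$, the functions on $\X$ that agree with a linear function on $Y$ form a proper subspace of $\mathbb{R}^\X$. Choose $g\in[p-1,p]^\X$ outside these finitely many subspaces. By Lemma~\ref{lem:basic}(a), there are sets $\cU'$ and $\cU''$ of size at most $\sigma(\X)$ with $f_{\cU'}=g$ and $f_{\cU''}=2p-1-g$ on $\X$. Each $\pmb{c}'\in\cU'$ is tight on a linearly independent set, and hence $|\X|\le n\sigma(\X)$.

For $\pmb{c}'\in\cU'$ and $\pmb{c}''\in\cU''$, we have $(\pmb{c}'+\pmb{c}'')^\top\pmb{x}\le2p-1$ on $\X$, with equality exactly where both scenarios are tight. This set is therefore empty or a simplex face. Every solution lies in such a set, so $\theta(\X)\le\sigma(\X)^2$.
\end{proof}

Synthetic scenarios thus save at most a factor $n$ in the worst case, and they may save much less. If we choose one item from each of $n/2$ disjoint pairs, then $\conv(\X)$ is a cube. A parity class of its vertices contains no face with two or more members, so Lemma~\ref{lem:basic}(c) gives $\sigma(\X)\ge|\X|/2$.

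\subsection{The Selection Problem}
\label{sec:selection}

Let $2\le p<n$. A family $\cT$ of $(p-1)$-subsets of $[n]$ \emph{covers} a $p$-set $S$ if $S$ contains a member of $\cT$. The Tur\'an number $T(n,p,p-1)$ is the smallest size of a family that covers all $p$-sets. The limit
\[\tau_p=\lim_{n\to\infty}T(n,p,p-1)\Big/\binom{n}{p-1}\]
exists and is at least $1/p$, see \cite{Pik25}.

For a $(p-1)$-set $R$, the solutions containing $R$ form a simplex face of $\X_{n,p}$, which we call the \emph{star} with center $R$. Theorem~\ref{th:general} gives
\begin{equation}\label{eq:turanupper}
\sigma(\X_{n,p})\le\theta(\X_{n,p})\le T(n,p,p-1).
\end{equation}
The middle term is the clique covering number of the Johnson graph, which is studied in \cite{Jor25}. The scenario of a star can be written down explicitly. With $M$ equal to twice the largest entry in $\cU$, take $c_i=M$ for $i\in R$ and $c_j=f_\cU(R\cup\{j\})-(p-1)M$ for $j\notin R$.

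This construction assigns solutions to scenarios without looking at $\cU$. The dimension count leaves room for a method that adapts the assignment to the data and reaches the constant $1/p$ in place of $\tau_p$. We show that no improvement of the constant is possible, even if the new scenarios only have to separate the expensive solutions from the others.

\begin{lemma}\label{lem:separation}
Fix $p\ge2$ and $0<\delta<\tau_p$. For all sufficiently large $n$, there is a nonempty set $\cG\subsetneq\X_{n,p}$ such that every finite $\cU'\subseteq\rn$ with
\begin{equation}\label{eq:separate}
\min_{S\in\cG}f_{\cU'}(S)>\max_{S\in\X_{n,p}\setminus\cG}f_{\cU'}(S)
\end{equation}
has at least $(\tau_p-\delta)\binom{n}{p-1}$ scenarios.
\end{lemma}

The first step of the proof is the standard averaging argument for supersaturation \cite{ES83}. The last step extends the observation from \cite{CH77} that threshold subgraphs of triangle-free graphs are stars.

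\begin{proof}
Write $P=\binom{n}{p-1}$. Fix $m>p$ with $T(m,p,p-1)\ge(\tau_p-\delta/3)\binom{m}{p-1}$, and then fix $\varepsilon\in(0,1)$ with $\varepsilon\binom{m}{p}\le(\delta/3)\binom{m}{p-1}$. Call a family $\cT$ of $(p-1)$-sets a \emph{near-cover} if it leaves fewer than $\varepsilon\binom{n}{p}$ of the $p$-sets uncovered.

\emph{Step 1: Near-covers are large.} Let $\cT$ be a near-cover, and let $A$ be a uniformly random $m$-subset of $[n]$. Take the members of $\cT$ inside $A$, and add one $(p-1)$-subset of each uncovered $p$-set inside $A$. The result covers all $p$-subsets of $A$. Taking expectations gives
\[T(m,p,p-1)\le\frac{|\cT|}{P}\binom{m}{p-1}+\varepsilon\binom{m}{p},\]
and thus $|\cT|\ge(\tau_p-2\delta/3)P$.

\emph{Step 2: A sparse random family.} Let $\cH$ contain each $p$-set independently with probability $\rho=2p/(\varepsilon n)$. A fixed $\cT$ that is not a near-cover covers all members of $\cH$ with probability at most
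\[\exp\left(-\rho\varepsilon\binom{n}{p}\right)=\exp\left(-\frac{2(n-p+1)}{n}P\right)\le e^{-P},\]
provided that $n\ge2p$. There are $2^P$ families $\cT$. With probability tending to one, every family that covers $\cH$ is therefore a near-cover.

Call a member of $\cH$ \emph{crowded} if it lies in a $(p+1)$-set that contains at least three members of $\cH$. The expected number of crowded members is at most $3\binom{n}{p+1}\binom{p+1}{3}\rho^3=O(n^{p-2})$. By Markov's inequality, there are at most $\delta P/3$ of them with probability tending to one.

Fix an outcome with both properties, and let $\cG$ consist of the members of $\cH$ that are not crowded. A family that covers $\cG$ can be extended to cover $\cH$ by adding at most $\delta P/3$ sets. By Step~1, every family that covers $\cG$ has at least $(\tau_p-\delta)P$ members. In particular, $\cG\ne\emptyset$. No $(p+1)$-set contains three members of $\cG$, so $\cG\ne\X_{n,p}$.

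\emph{Step 3: Each scenario serves one star.} Let $\cU'$ satisfy \eqref{eq:separate}, and let $z$ be the right-hand side of that inequality. For $\pmb{c}\in\cU'$, put $C(\pmb{c})=\{S\in\X_{n,p}:\pmb{c}(S)>z\}$. The union of these sets is $\cG$.

Fix $\pmb{c}$ and number the items so that $c_1\ge\cdots\ge c_n$. Suppose that some $S\in C(\pmb{c})$ misses an item $i\le p-1$. Then
\[z<\pmb{c}(S)\le\pmb{c}([p+1]\setminus\{i\})\le\pmb{c}([p+1]\setminus\{j\})\qquad\text{for }j\in\{p-1,p,p+1\}.\]
This gives three members of $\cG$ inside $[p+1]$, which is impossible. Hence $C(\pmb{c})$ lies in the star with center $[p-1]$. Taking one such center for each scenario, we obtain a family of size at most $|\cU'|$ that covers $\cG$. The claim follows from Step~2.
\end{proof}

\begin{theorem}\label{th:turan}
For every fixed $p\ge2$ and $n\to\infty$, it holds that
\[\sigma(\X_{n,p})=(1-o(1))\,T(n,p,p-1)=(\tau_p+o(1))\binom{n}{p-1}.\]
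\end{theorem}
\begin{proof}
The upper bound is \eqref{eq:turanupper}. For the lower bound, take $\cU=\cG$ from Lemma~\ref{lem:separation}. Then $f_\cU$ equals $p$ on $\cG$ and is at most $p-1$ elsewhere, so every sufficient set satisfies \eqref{eq:separate}. Finally, let $\delta$ tend to zero.
\end{proof}

Tur\'an's tetrahedron conjecture states that $\tau_4=4/9$. It is known that $0.438\le\tau_4\le4/9$, see \cite{Raz10,Pik25}, and to our knowledge the conjecture remains open. By Theorem~\ref{th:turan}, it is also a statement about scenario reduction.

\begin{cor}
Tur\'an's tetrahedron conjecture holds if and only if $\sigma(\X_{n,4})=(2/27+o(1))n^3$.
\end{cor}

For $p=3$, we can remove the error term. By Mantel's theorem, $T(n,3,2)=\binom n2-\lfloor n^2/4\rfloor=\lfloor(n-1)^2/4\rfloor$. We also need the following result of Edwards and of Khad\v{z}iivanov and Nikiforov.

\begin{theorem}[see \cite{BN05}]\label{th:book}
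Every graph with $n$ vertices and more than $n^2/4$ edges has an edge that lies in at least $n/6$ triangles.
\end{theorem}

\begin{theorem}\label{th:three}
For all sufficiently large $n$, it holds that $\sigma(\X_{n,3})=\lfloor(n-1)^2/4\rfloor$.
\end{theorem}
\begin{proof}
Write $\sigma=\sigma(\X_{n,3})$ and $T=T(n,3,2)$, so that $\sigma\le T$ by \eqref{eq:turanupper}. Let $m=\lceil100\ln n\rceil$, and let $\cZ$ contain each triple independently with probability $1/24$. With probability tending to one, both of the following hold.
\begin{itemize}
\item[(a)] Every pair lies in at most $n/12$ members of $\cZ$.
\item[(b)] For every item $i$ and every $m$-set $Q$ with $i\notin Q$, some member of $\cZ$ consists of $i$ and two items of $Q$.
\end{itemize}
Property (a) follows from Chernoff's inequality and a union bound over the pairs. Property (b) fails with probability at most $n^{m+1}e^{-m(m-1)/48}\le n^{1-m}$. Fix $\cZ$ with both properties.

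By Lemma~\ref{lem:basic}(c), the set $\X_{n,3}\setminus\cZ$ is a union of at most $\sigma$ faces. Every face has the form $\{S\in\X_{n,3}:R\subseteq S\subseteq R\cup Q\}$. Here $R$ consists of the items whose weight in the defining linear function exceeds the third largest weight, and $Q$ consists of the items that have this weight. In particular, $|R|\le2$. Let $\cT$ collect the sets $R$ of those faces in the union that have $|R|=2$.

At most $\sigma-|\cT|$ faces of the union have $|R|\le1$. They avoid $\cZ$, so by (b) each of them has $|Q|\le m$ and at most $m^3$ members. Hence at most $m^3(\sigma-|\cT|)$ triples outside $\cZ$ are not covered by $\cT$.

Put $q=T-|\cT|\ge0$. The pairs outside $\cT$ form a graph with $\lfloor n^2/4\rfloor+q$ edges, whose triangles are the triples not covered by $\cT$. Apply Theorem~\ref{th:book} $q$ times, each time deleting the edge that it provides. By (a), each round yields at least $n/12$ triangles outside $\cZ$, and no triangle occurs in two rounds. Therefore
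\[qn/12\le m^3(\sigma-|\cT|).\]
Once $n\ge12m^3$, this implies $q\le\sigma-|\cT|$, that is, $T\le\sigma$.
\end{proof}

If $p$ grows with $n$, the order of magnitude follows from a theorem of Pikhurko \cite[Theorem~1.1]{Pik25}, which states that $T(n,p,p-1)\le\frac{6.239}{p}\binom{n}{p-1}$ for all $n\ge p\ge2$.

\begin{cor}\label{cor:allp}
For all $1\le p<n$, it holds that $\frac1n\binom np\le\sigma(\X_{n,p})\le\frac{12.5}{n}\binom np$.
\end{cor}
\begin{proof}
By Theorem~\ref{th:general}, it remains to bound $\theta(\X_{n,p})$ from above. The map $\pmb{x}\mapsto\pmb{1}-\pmb{x}$ preserves simplex faces, so we may assume that $p\le n/2$. We have $\theta(\X_{n,1})=1$. For $p\ge2$, use \eqref{eq:turanupper} and $\frac1p\binom{n}{p-1}=\frac{1}{n-p+1}\binom np\le\frac2n\binom np$.
\end{proof}

The definition of a sufficient set permits negative entries, and the scenario of a star makes use of them. For fixed $p\ge2$, the saving drops to a constant factor without them.

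\begin{proposition}
Let $n=pm$ with $m\ge p\ge2$. There is an uncertainty set for $\X_{n,p}$ such that every sufficient set $\cU'\subseteq\rn_+$ has at least $(n/p)^p$ scenarios.
\end{proposition}
\begin{proof}
Split the items into $p$ groups of size $m$, and let $\cU$ consist of the $m^p$ sets with one item from each group. Then $f_\cU(S)$ is the number of groups that $S$ meets. For $\pmb{c}\in\cU'$, any $p$ items from the same group have total cost at most one. Suppose that $\pmb{c}\ge\pmb{0}$ is tight at some $S\in\cU$. Then each item of $S$ has cost one, and all other items have cost zero. Hence $\pmb{c}$ is tight at no other member of $\cU$.
\end{proof}

\subsection{The Shortest Path Problem}

The layered network of \cite{FGK24} has a start node, $L$ layers with $W$ nodes each, and an end node, with all arcs between consecutive levels. Let $\cP_{L,W}$ be the set of incidence vectors of paths from the start to the end node. There are $W^L$ paths with $L+1$ arcs each, and the number of arcs is $n=(L-1)W^2+2W$. For $L,W\ge2$ we have $LW^2/2\le n\le LW^2$, so the next result shows that the saving is again of order $n$.

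\begin{theorem}\label{th:path}
For all $L,W\ge2$, it holds that
\[\frac{W^{L-2}}{L}\le\sigma(\cP_{L,W})\le\min\left\{1,\frac{75}{L}\right\}W^{L-2}.\]
\end{theorem}

To gain the factor $L$, we use faces whose paths switch once from one fixed route to another. As in a Hamming code, a checksum tells each path where to switch.

\begin{proof}
The lower bound follows from Theorem~\ref{th:general}. For the upper bound, we construct covers by simplex faces. The paths contained in a subnetwork form a face, provided that there is at least one. This is a simplex face if each of these paths has an arc that none of the others uses. Fixing the nodes in layers $3,\ldots,L$ gives such a face, and hence $\theta(\cP_{L,W})\le W^{L-2}$.

Now let $L\ge75$ and $k=\lfloor L/3\rfloor$. Label the nodes of each layer by $\mathbb{Z}_W$, and write paths as words $a=(a_1,\ldots,a_L)$, with $a_0$ denoting the start node. Fix a permutation $\pi$ of $\mathbb{Z}_W$ whose cycles all have length two or three.

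\emph{Step 1: The faces.} Given a path $a$, define the path $b$ by $b_j=\pi(a_j)$ for $j\in[L]$. The subnetwork $H(a)$ consists of $a$, $b$, and the arcs of all routes
\[a_{\ell-1}\to u\to v\to b_{\ell+2},\]
where $\ell\in\{1,4,\ldots,3k-2\}$, the node $u\ne b_\ell$ is in layer $\ell$, and the node $v\ne a_{\ell+1}$ is in layer $\ell+1$.

Let $A$ contain the start node, the nodes $a_1,\ldots,a_L$ and all these nodes $u$. Let $B$ contain the end node, the nodes $b_1,\ldots,b_L$ and all these nodes $v$. The sets $A$ and $B$ are disjoint. In $H(a)$, each node of $A$ except the start node has exactly one incoming arc, and this arc comes from $A$. Each node of $B$ except the end node has exactly one outgoing arc, and this arc leads to $B$. Every path in $H(a)$ thus uses exactly one arc from $A$ to $B$ and is determined by that arc. So the paths in $H(a)$ form a simplex face.

\emph{Step 2: The checksum.} The \emph{type} of a path $a$ records, for each $i\in[k]$, the length of the cycle of $\pi$ that contains $a_{3i}$. Fix a type. Some length $q\in\{2,3\}$ occurs in at least $k/2$ of the layers $3,6,\ldots,3k$. Among the layers with this length, fix $j_1<\cdots<j_m$, where $m=q^d$ is a power of $q$ with $m\ge k/6$.

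On each cycle of length $q$, choose labels $\lambda(v)\in\mathbb{Z}_q$ with $\lambda(\pi(v))=\lambda(v)+1$. List the elements of $\mathbb{Z}_q^d$ as $z_1,\ldots,z_m$, and put $z_{m+1}=0$. For paths of the fixed type, define
\[\phi(a)=\sum_{r\in[m]}\lambda(a_{j_r})(z_r-z_{r+1})\in\mathbb{Z}_q^d.\]
Applying $\pi^{-1}$ in all layers from $j_r$ onward is a bijection on the paths of this type, and it subtracts $z_r$ from $\phi$. Hence exactly a fraction $1/m\le6/k$ of these paths has $\phi(a)=0$.

Define $\phi$ in this way for every type. Let $\mathcal{C}$ be the set of paths $a$ such that $\phi(a)=0$ and both $\sum_{i\in[k]}a_{3i-2}$ and $\sum_{i\in[k]}a_{3i-1}$ lie in $\{0,1\}\subseteq\mathbb{Z}_W$. The three conditions involve disjoint sets of layers, so
\[|\mathcal{C}|\le\frac6k\cdot\frac{4}{W^2}\cdot W^L\le\frac{72}{L-2}W^{L-2}\le\frac{75}{L}W^{L-2}.\]

\emph{Step 3: The cover.} Let $w$ be any path. With the data belonging to its type, choose $r$ with $z_r=\phi(w)$, and put $\ell=j_r-2$. Set $a_j=w_j$ for $j<\ell$ and $a_j=\pi^{-1}(w_j)$ for $j\ge\ell+2$. However we choose $a_\ell$ and $a_{\ell+1}$, the path $a$ has the same type as $w$ and satisfies $\phi(a)=0$.

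Two values of $a_\ell$ satisfy the first sum condition, and we take one with $\pi(a_\ell)\ne w_\ell$. Two values of $a_{\ell+1}$ satisfy the second, and we take one with $a_{\ell+1}\ne w_{\ell+1}$. Then $a\in\mathcal{C}$, and $w$ is a path in $H(a)$. Thus $\theta(\cP_{L,W})\le|\mathcal{C}|$.
\end{proof}

The saving is visible on small instances. In \cite[Table~1]{FGK24}, smallest sufficient subsets are computed for samples of $100$ uniformly random scenarios. Table~\ref{tab:compare} converts the reported reductions into average numbers of remaining scenarios. In each case, the bound $W^{L-2}$ is smaller, although it holds for every uncertainty set of any size.

\begin{table}[htb]
\centering
\begin{tabular}{l|cccccccccccc}
$L$ & 2&2&2&2&2&3&3&3&4&4&5&6\\
$W$ & 2&3&4&5&6&2&3&4&2&3&2&2\\
\hline
Subset & 4.0&8.4&13.4&20.4&26.0&6.4&19.4&35.6&11.0&34.4&19.6&22.6\\
$W^{L-2}$ & 1&1&1&1&1&2&3&4&4&9&8&16
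\end{tabular}
\caption{Average size of a smallest sufficient subset according to \cite{FGK24}, and our worst-case bound for synthetic scenarios.}
\label{tab:compare}
\end{table}

\subsection{Matroid Problems}

So far, covers by simplex faces have been optimal up to a constant factor. We now show that they are close to optimal whenever $\X$ is the set of bases of a matroid, for example the set of spanning trees of any connected graph. This includes cases where the dimension count is far from the truth.

We use the following standard facts, see \cite{GGMS87,Sch03}. Every face of a set of bases is again the set of bases of a matroid. Adjacent vertices of the base polytope differ by a single exchange. The base polytope is the product of the base polytopes of the connected components. We also use that a connected matroid of rank $r$ on $k$ elements has at least $r(k-r)+1$ bases \cite{Din71,Mur71}.

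\begin{lemma}\label{lem:fewbases}
Let $\cF$ be the set of bases of a matroid, and let $d\ge1$ be the dimension of $\conv(\cF)$. If $|\cF|\le Dd$, then $\theta(\cF)\le32D^3$.
\end{lemma}
\begin{proof}
Take a component with the largest number $k\ge2$ of elements. Let $r$ be its rank and $b$ its number of bases. Passing to the dual matroid preserves simplex faces, so we may assume that $1\le r\le k/2$. From $b\ge r(k-r)+1$ we get $b\ge k$ and $r\le2b/k$.

In this component, the bases that contain a given independent set of size $r-1$ form a simplex face, which we again call a star. Each basis lies in $r$ stars, one for each of its $(r-1)$-subsets. The sizes of these $r$ stars sum to at least $k$, because every element outside the basis can be exchanged into it. Hence the stars of size at least $k/r$ cover all bases. As the sizes of all stars sum to $rb$, there are at most $r^2b/k\le4(b/k)^3$ such stars.

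Write $|\cF|=bb'$, where $b'$ is the number of bases of the remaining components taken together. Then $d\le(k-1)+(b'-1)$. We distinguish two cases.
\begin{itemize}
\item If $b'\le k$, then $bb'\le2Dk$. Combining each of the above stars with each basis of the remaining components gives $\theta(\cF)\le4b'(b/k)^3\le4(bb'/k)^3\le32D^3$.
\item If $b'>k$, then $bb'\le2Db'$, so $k\le b\le2D$. At most $\log_2|\cF|$ components have more than one basis, and each contributes less than $k$ to $d$. Thus $|\cF|\le2D^2\log_2|\cF|\le4D^2|\cF|^{1/3}$, which gives $\theta(\cF)\le|\cF|\le8D^3$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{th:matroid}
Let $\X$ be the set of bases of a matroid of positive rank on $n\ge2$ elements. Then
\[\sigma(\X)\le\theta(\X)\le\left(1+(12\log_2n)^3\right)\sigma(\X).\]
\end{theorem}
\begin{proof}
The first inequality is part of Theorem~\ref{th:general}. Put $D=3\log_2n$, and call a face of dimension $d\ge1$ \emph{large} if it has more than $Dd$ members. Color each solution red or blue, uniformly and independently.

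A vertex $\pmb{x}$ of the base polytope has at most $n^2/4$ neighbors. A $d$-dimensional face containing $\pmb{x}$ is determined by $d$ edges at $\pmb{x}$ that span its affine hull, so there are at most $(n^2/4)^d$ such faces. The probability that $\pmb{x}$ lies in a large monochromatic face is therefore at most
\[\sum_{d\ge1}\left(\frac{n^2}{4}\right)^d2^{1-Dd}=\frac{2}{4n-1}\le\frac1n.\]
Fix a coloring in which at most $|\X|/n\le\sigma(\X)$ solutions lie in large monochromatic faces, and cover these solutions by singletons.

By Lemma~\ref{lem:basic}(c), each color class is a union of at most $\sigma(\X)$ faces. The large faces among them are already covered. Each of the others is a singleton or, by Lemma~\ref{lem:fewbases}, a union of at most $32D^3$ simplex faces. In total, we use at most $(1+64D^3)\sigma(\X)$ simplex faces.
\end{proof}

\section{Scenario Approximation}
\label{sec:approximation}

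\subsection{Definitions and Properties}

We now allow objective values to change. As noted in \cite{FGK24}, a single synthetic scenario can encode the optimal solution of a single instance, so a guarantee for one instance says little. Their framework is meant to serve a family of instances with feasible sets $X\subseteq\X$, and we require the guarantee for all of these.

\begin{definition}
Let $\beta\ge1$. A finite nonempty set $\cU'\subseteq\rn$ is \emph{uniformly $\beta$-approximate} for $\cU$ if, for every nonempty $X\subseteq\X$, every minimizer $\pmb{x}'$ of $f_{\cU'}$ over $X$ satisfies $f_\cU(\pmb{x}')\le\beta\min_{\pmb{x}\in X}f_\cU(\pmb{x})$. We denote by $\sigma_\beta(\X)$ the smallest $K$ such that every uncertainty set has a uniformly $\beta$-approximate set with at most $K$ scenarios.
\end{definition}

A sufficient condition for this property is
\begin{equation}\label{eq:sandwich}
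f_{\cU'}(\pmb{x})\le f_\cU(\pmb{x})\le\beta f_{\cU'}(\pmb{x})\qquad\text{for all }\pmb{x}\in\X.
\end{equation}
In particular, $\sigma_\beta(\X)\le\sigma(\X)$. For $\cU'\subseteq\conv(\cU)$, condition \eqref{eq:sandwich} is criterion (iv') of \cite{FGK24}, the least restrictive of their four criteria. Taking $X=\{\pmb{x},\pmb{y}\}$ gives the necessary condition
\begin{equation}\label{eq:order}
f_\cU(\pmb{x})>\beta f_\cU(\pmb{y})\ \Longrightarrow\ f_{\cU'}(\pmb{x})>f_{\cU'}(\pmb{y})\qquad\text{for all }\pmb{x},\pmb{y}\in\X.
\end{equation}
Our constructions satisfy \eqref{eq:sandwich}, and our lower bounds on $\sigma_\beta$ only use \eqref{eq:order}. The bounds are thus the same whether we want to approximate objective values or only to find good solutions.

\subsection{Bounds for the Selection Problem}

The following result shows that the saving of order $n$ persists at every accuracy.

\begin{theorem}\label{th:approx}
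Fix $p\ge2$ and $\beta\ge1$, and put $k=\lceil p/\beta\rceil$. For $n\to\infty$, the following statements hold.
\begin{itemize}
\item[(a)] We have $\sigma_\beta(\X_{n,p})=\Theta(n^{k-1})$.
\item[(b)] If $\beta<p/(p-1)$, then $\sigma_\beta(\X_{n,p})=(\tau_p+o(1))\binom{n}{p-1}$.
\item[(c)] The worst-case size of a smallest set $\cU'\subseteq\conv(\cU)$ that satisfies \eqref{eq:sandwich} on $\X_{n,p}$ is $\Theta(n^k)$.
\end{itemize}
\end{theorem}
\begin{proof}
Note that $\beta(k-1)<p\le\beta k$. For $r\in[p]$, let $\cB_r$ be a maximal family of $p$-sets such that every $r$-set lies in at most one member. A member rules out $O(n^{p-r})$ other $p$-sets, so $|\cB_r|=\Omega(n^r)$.

\emph{Upper bound in (a).} Write $f_\cU(Q)=\max_{\pmb{c}\in\cU}\pmb{c}(Q)$ for arbitrary $Q\subseteq[n]$. This function is nondecreasing in $Q$, as $\cU\subseteq\rn_+$. For a $(k-1)$-set $R$, the solutions containing $R$ form a face. By Lemma~\ref{lem:basic}(b), there is a scenario $\pmb{c}^R$ with
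\[\pmb{c}^R(S)=\frac{1}{p-k+1}\sum_{j\in S\setminus R}f_\cU(R\cup\{j\})\qquad\text{for all solutions }S\supseteq R\]
and with $\pmb{c}^R(S)\le0$ for all other solutions. By monotonicity, $\pmb{c}^R(S)\le f_\cU(S)$ for every solution $S$.

Given $S$, let $\pmb{c}\in\cU$ be a worst-case scenario, and let $R$ consist of the $k-1$ items of $S$ that are most expensive under $\pmb{c}$. Then $\pmb{c}(R)\ge\frac{k-1}{p}\pmb{c}(S)$, and therefore
\[\pmb{c}^R(S)\ge\pmb{c}(R)+\frac{\pmb{c}(S)-\pmb{c}(R)}{p-k+1}\ge\frac kp\,\pmb{c}(S)\ge\frac{f_\cU(S)}{\beta}.\]
So the $\binom{n}{k-1}$ scenarios $\pmb{c}^R$ satisfy \eqref{eq:sandwich}.

\emph{Lower bound in (a).} We may assume that $k\ge2$. Take $\cU=\cB_{k-1}$, let $\cU'$ be uniformly $\beta$-approximate, and let $n\ge m=p(2^p+1)$. Call a set \emph{light} if it shares at most $k-1$ items with each member of $\cB_{k-1}$.

A light set with fewer than $p$ items shares exactly $k-1$ items with at most $2^p$ members of $\cB_{k-1}$. Adding any item outside these members keeps it light. Hence, under any numbering of the items, we can greedily extend $[k-1]$ to a light $p$-set inside $[m]$.

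Let $z$ be the maximum of $f_{\cU'}$ over the light $p$-sets. These sets have $f_\cU\le k-1$, whereas $f_\cU=p$ on $\cB_{k-1}$. By \eqref{eq:order}, each $B\in\cB_{k-1}$ satisfies $\pmb{c}(B)>z$ for some $\pmb{c}\in\cU'$.

Fix $\pmb{c}\in\cU'$, number the items so that $c_1\ge\cdots\ge c_n$, and take a light $p$-set $S$ with $[k-1]\subseteq S\subseteq[m]$. If $B$ has at most $k-1$ items in $[m]$, then
\[\pmb{c}(B)\le\pmb{c}([k-1])+(p-k+1)c_m\le\pmb{c}(S)\le z.\]
So every $B\in\cB_{k-1}$ with $\pmb{c}(B)>z$ contains a $(k-1)$-subset of $[m]$, and this subset determines $B$. It follows that $|\cU'|\ge|\cB_{k-1}|/\binom{m}{k-1}=\Omega(n^{k-1})$.

\emph{Statement (b).} The upper bound follows from \eqref{eq:turanupper}. For the lower bound, take $\cU=\cG$ from Lemma~\ref{lem:separation}. As $p>\beta(p-1)$, condition \eqref{eq:order} implies \eqref{eq:separate}.

\emph{Statement (c).} Keep one worst-case scenario of $\cU$ for each $k$-set. The $k$ most expensive items of a solution carry at least a fraction $k/p$ of its cost, so these $O(n^k)$ scenarios satisfy \eqref{eq:sandwich}.

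Conversely, take $\cU=\cB_k$. A convex combination $\pmb{c}$ with weights $\lambda_B$ satisfies $\pmb{c}(B)\le k-1+p\lambda_B$ for each $B\in\cB_k$. Hence $\pmb{c}(B)\ge p/\beta$ requires $\lambda_B\ge1/\beta-(k-1)/p$, which is a positive constant. Each $\pmb{c}$ meets this requirement for only $O(1)$ members, so $\Omega(n^k)$ scenarios are needed.
\end{proof}

For $k=1$, the construction in (a) is a multiple of the element-wise maximum, which has guarantee $p$. The theorem shows that any fixed guarantee below $p$ already takes $\Omega(n)$ scenarios.

\section{Conclusions}
\label{sec:conclusions}

When the feasible solutions are known, a reduced uncertainty set can benefit from scenarios outside the convex hull of the original one. We showed that this lowers the worst-case number of scenarios by a factor of order $n$ for selection and layered shortest path problems, which is the largest possible order. For selection with fixed $p$, the leading constant is a Tur\'an density, and it does not change if a small approximation error is allowed. Our results concern the number of scenarios only. We have not tested how synthetic scenarios affect solution times, and their negative entries may weaken linear programming relaxations.

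Several questions remain open. We do not know whether $\theta(\X)=O(\sigma(\X))$ holds for all matroids, or even for all $\X$. For general $\X$, Theorem~\ref{th:general} only gives $\theta(\X)\le\sigma(\X)\min\{n,\sigma(\X)\}$. We also do not know whether the exact equality of Theorem~\ref{th:three} extends to $p\ge4$. Finally, it would be useful to have optimization models that find small sets of synthetic scenarios for a given uncertainty set.

\end{document}
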